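\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\square$\par\medskip}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\Din}{\Delta_{\rm in}}
\newcommand{\Dout}{\Delta_{\rm out}}

\begin{document}

\title{\bf Estimation of the Tail Index under a Fixed Proportion of Outliers:\\ A Sharp Threshold and Minimax Rates for All Three Tail Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust estimators of the tail index are commonly tested by mixing a fixed percentage of outliers from a smooth distribution into the sample. We determine what can be achieved in such an experiment. Suppose that the distribution function of the outliers has H\"older smoothness $\sigma$ and is otherwise unknown. Then the index $\gamma$ can be estimated consistently, for every fixed outlier proportion below one, precisely in the range $\gamma<-1/\sigma$. In this range an explicit least squares estimator is consistent on the whole domain of attraction and asymptotically normal under a second order condition, even when all the largest observations are outliers. More generally, we obtain the minimax rate for every real $\gamma\neq-1/\sigma$, every contamination level and every $\sigma\ge0$. One estimator attains it without knowing the tail type. We also give a data-driven choice of the window, show that a prior choice of $\sigma$ cannot be avoided, and find the minimax rate for the endpoint, which changes form at $\gamma=-2/3$.

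\medskip\noindent\textbf{Keywords:} Extreme value theory; Robust methods; Contamination; Minimax rate; Endpoint estimation.
\end{abstract}

\section{Introduction}

Decisions on insurance reserves, flood defences and capital requirements rest on a small number of large observations. These are also the observations most likely to come from a faulty instrument or a foreign subpopulation. It is therefore important to know how much can be learnt about a tail when part of the sample does not belong to it.

Let the distribution function $F$ lie in a max-domain of attraction with tail index $\gamma\in\mathbb R$, and write $\bar F=1-F$. There are three types of tail (de Haan and Ferreira, 2006):
\begin{enumerate}
\item if $\gamma>0$, then $\bar F$ is regularly varying at infinity with exponent $-1/\gamma$;
\item if $\gamma=0$, the rescaled excesses over a high threshold are approximately exponential;
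\item if $\gamma<0$, there is a finite endpoint $x_+$, and $\bar F(x_+-y)$ is regularly varying at $y=0$ with exponent $-1/\gamma$.
\end{enumerate}
For clean data, $\gamma$ can be estimated by the method of Hill (1975) when it is positive, and by those of Pickands (1975) or Matthys and Beirlant (2003) in general. The optimal rate under a second order condition with exponent $\beta$ is $n^{-\beta/(2\beta+1)}$ (Hall and Welsh, 1984; Drees, 1998). Lederer et al.~(2025) review and extend the adaptive theory.

Robust estimators for $\gamma>0$ were proposed by Vandewalle et al.~(2007), Kim and Lee (2008) and Dierckx et al.~(2013). Ghosh (2014) sought a single robust estimator for all three types, and applied the density power divergence to the exponential regression model of Matthys and Beirlant. His simulations mix $5\%$ or $15\%$ of outliers from a smooth distribution into the sample, often from a different tail type. His theory, however, concerns infinitesimal contamination and an exact regression model. Bhattacharya et al.~(2018) showed that a trimmed Hill estimator keeps the clean rate if $o(n^{2\beta/(2\beta+1)})$ top order statistics are corrupted. Bhattacharya and Beirlant (2019) extended the accompanying outlier test to real $\gamma$. Parametric models are treated by Ruckdeschel and Horbenko (2010) and Huet and Prosdocimi (2025), and Qi (2026) studies the different problem of a bounded tail seen through a measurement kernel. We know of no result that says when $\gamma$ can be recovered in experiments like Ghosh's, or how accurately.

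The present paper answers both questions. Let the outliers have proportion at most $\epsilon$ and a distribution function of smoothness $\sigma$, where $\sigma=0$ means no restriction. We prove that the minimax rate at every $\gamma\ne-1/\sigma$ is
\begin{equation}\label{rate}
R_n(\gamma)=\inf_{0<v\le1}\left\{v^\beta+\epsilon v^{\sigma\gamma_--1}+\frac{\sqrt{v+\epsilon v^{\gamma_-}}}{v\sqrt n}\right\},
\qquad \gamma_-=\max(-\gamma,0).
\end{equation}
For fixed $\epsilon>0$ this tends to zero if and only if $\gamma<-1/\sigma$. In that range the endpoint of $F$ is a singular point inside the support of the observed distribution, and smooth outliers cannot imitate it. The bias due to contamination can then be removed entirely, even if the outliers form the majority. If $\gamma\le-\max\{1,(1+\beta)/\sigma\}$, they do not even slow the rate. For $\gamma\ge0$, in contrast, smooth outliers are as harmful as arbitrary ones.

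The closest earlier work lies outside extreme value theory. Liu and Gao (2017) found minimax rates for a density at a point under smooth and under arbitrary contamination. We use their model, and their device of moving part of a perturbation into the outlier distribution. In their problem a fixed proportion of outliers with positive density at that point always leaves a bias. Locating a cusp on a smooth background by removing polynomials goes back to Wang (1995) and Raimondo (1998). Our main target is the exponent of the singularity, and $F$ may have any number of other singularities.

Section~\ref{model} describes the model. Section~\ref{main} introduces the estimating equation and gives the minimax rate and the limit distribution. Section~\ref{tuning} deals with the tuning parameters, Section~\ref{endpoint} with the endpoint and examples, and Section~\ref{concl} concludes. A deviation inequality and the lower bounds are proved in the appendices.

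\section{The Contamination Model and the Failure of the Largest Observations}\label{model}

We observe independent $X_1,\dots,X_n$ from
\[
H=(1-\epsilon)F+\epsilon G,
\]
with empirical distribution function $H_n$, and we want the tail index of $F$. Suppose that $\gamma<0$ and $\epsilon\bar G(x_+)>0$. With probability tending to one, any $o(n)$ largest observations are then all outliers, so they do not distinguish two distributions $F$ with the same endpoint. No estimator computed from them alone can be consistent, however it weights or trims them. We shall have to look inside the sample.

Put $W_\gamma(t)=(1+\gamma t)_+^{-1/\gamma}$, with $W_0(t)=e^{-t}$. For $\vartheta=(\gamma,\mu,\tau)$ let $w_\vartheta(x)=W_\gamma((x-\mu)/\tau)$ be the generalized Pareto tail. At each level $v>0$,
\begin{equation}\label{stab}
w_\vartheta(x_v+\tau_vt)=vW_\gamma(t),\qquad x_v=\mu+\tau\frac{v^{-\gamma}-1}{\gamma},\quad \tau_v=\tau v^{-\gamma}.
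\end{equation}
Fix $\beta>0$ and $A\ge2$. Let $\cF$ consist of all $F$ such that
\[
|\bar F(x)-w_\vartheta(x)|\le A\,w_\vartheta(x)^{1+\beta}\qquad (x\ge\mu)
\]
for some $\vartheta$ with $|\gamma|\le A$, $|\mu|\le A$ and $1/A\le\tau\le A$. Such an $F$ has tail index $\gamma$ and need not be continuous. For suitable $A$ and $\beta$, the class contains any given Student, Burr, Fr\'echet, exponential, beta or reversed Burr distribution.

Let $N=\lceil\sigma\rceil$. For $\sigma>0$ put
\[
[G]_\sigma=\sup_{x\ne y}\frac{|G^{(N-1)}(x)-G^{(N-1)}(y)|}{|x-y|^{\sigma-N+1}},
\]
and let $\cG_\sigma$ be the set of distribution functions with $[G]_\sigma\le A$. Thus $\sigma=1$ means a bounded density and $\sigma=2$ a Lipschitz density. Let $\cG_0$ contain all distribution functions. For $0\le\epsilon\le1-1/A$, the model $\cM_\epsilon$ consists of all $(F,G,\epsilon')$ with $F\in\cF$, $G\in\cG_\sigma$ and actual proportion $\epsilon'\le\epsilon$.

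Write $\cP_N$ for the polynomials of degree at most $N$. For an interval $J=[y,y+\ell]$, put $H(J)=H(y+\ell)-H(y)$ and
\[
\|f\|_J=\inf_{P\in\cP_N}\sup_J|f-P|.
\]
The letters $c,C$ denote positive constants that may change from line to line. For $G\in\cG_\sigma$,
\begin{equation}\label{G}
\|\bar G\|_J\le\min(1,A\ell^\sigma),\qquad G(J)\le C\min(1,\ell+\ell^\sigma).
\end{equation}
The first bound is Taylor's theorem. For the second, note that when $\sigma>1$ the bounds $0\le G\le1$ and $[G]_\sigma\le A$ imply a bound on $G'$.

\section{Robust Estimation of the Tail Index through a Regression with a Polynomial Background}\label{main}

\subsection{Estimating Equation}

A generalized Pareto tail $w$ has a linear reciprocal hazard rate:
\begin{equation}\label{ode}
(\lambda+\gamma x)\,w'(x)+w(x)=0
\end{equation}
for a constant $\lambda$. This is classical; a related Stein identity is used for testing fit by Kandpal and Gupta (2025). It says that the scaled spacing $j(X_{(n-j+1)}-X_{(n-j)})$ of a clean sample is approximately exponential with mean $\lambda+\gamma X_{(n-j)}$. So (\ref{ode}) is an exponential regression whose covariate is the position of an observation, in place of its rank.

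Equation (\ref{ode}) is linear in $w$, it remains true beyond a finite endpoint, and its left side maps $\cP_N$ into itself. We integrate it once and absorb the outliers into a polynomial. On a window $J=[y,y+\ell]$, we minimize
\begin{equation}\label{ls}
\int_J\Big\{(\lambda+\gamma x)\bar H_n(x)+(1-\gamma)\int_y^x\bar H_n(z)\,dz-P(x)\Big\}^2dx
\end{equation}
over $\lambda,\gamma\in\mathbb R$ and $P\in\cP_{N+1}$. This is a linear least squares problem; if it has several solutions, any one may be used. The fitted $\gamma$ is unchanged by a change of location and scale in the data and the window. It is also unchanged if $\bar H_n$ is multiplied by a positive constant.

To analyse the fit, rescale the window to a fixed interval $I$ containing $0$. Let $\Pi$ be the projection of $L^2(I)$ onto the orthogonal complement of $\cP_{N+1}$. For bounded measurable $f$ define
\[
D_1f=\Pi f,\qquad D_2f=\Pi\Big(tf-\int_0^tf\Big),\qquad
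L_{\lambda,\gamma}f=\lambda D_1f+\gamma D_2f+\Pi\int_0^tf .
\]
Let $\Gamma(f)$ be the Gram matrix of $D_1f,D_2f$. The \emph{fit} $(\lambda(f),\gamma(f))$ minimizes $\|L_{\lambda,\gamma}f\|_{L^2(I)}$. Every absolutely continuous solution $V$ of (\ref{ode}) satisfies $L_{\lambda,\gamma}V=0$. Put $K=N+2$.

\begin{lemma}\label{fit}
Let either $I=[0,K]$ and $U=W_g$ with $|g|\le A$, or $I=[-1,1]$ and $U(t)=(-t)_+^a$ with $a>0$ fixed. There are $c_0,C>0$, independent of $g$, with the following property. If $\|f-U\|_I\le c_0$, then $\Gamma(f)$ is invertible and
\[
|\lambda(f)-\lambda|+|\gamma(f)-\gamma|\le C(1+|\lambda|+|\gamma|)\,\|f-V\|_I
\]
for all $\lambda,\gamma$ and bounded $V$ with $L_{\lambda,\gamma}V=0$. In particular $\|U\|_I>c_0$.
\end{lemma}

\begin{pf}
Suppose that $\alpha_1D_1U+\alpha_2D_2U=0$. On differentiating, $(\alpha_1+\alpha_2t)U'(t)$ agrees almost everywhere on $I$ with some $P\in\cP_N$. We claim that $P=0$.

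This is clear if $U$ vanishes on a subinterval of $I$, which covers the second case and $g<-1/K$. If $g\ge0$, the identity extends analytically to $(0,\infty)$, and so $P(t)\to0$ as $t\to\infty$. If $-1/K\le g<0$, it extends up to the point $t_+=-1/g\ge N+2$, where it gives $P(t)=O((t_+-t)^{N+1})$. Hence $P=0$ in every case, so $\alpha_1=\alpha_2=0$ and $\Gamma(U)$ is invertible.

The maps $D_1$, $D_2$ and $f\mapsto\Pi\int_0^tf$ vanish on $\cP_N$, so their values have $L^2$ norm at most $C\|f\|_I$. The map $g\mapsto W_g$ is continuous into $C[0,K]$. By compactness, $\Gamma(f)^{-1}$ and $D_if$ are uniformly bounded for $\|f-U\|_I\le c_0$ if $c_0$ is small. The normal equations give
\begin{equation}\label{normal}
\begin{pmatrix}\lambda(f)-\lambda\\ \gamma(f)-\gamma\end{pmatrix}
=-\Gamma(f)^{-1}\big(\langle D_if,\,L_{\lambda,\gamma}(f-V)\rangle\big)_{i=1,2},
\end{equation}
which proves the inequality. The last assertion holds because $\Gamma(0)=0$.
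\end{pf}

The sampling error on $J=[y,y+\ell]$ is controlled by
\[
Z_J=\sup_{z\in J}|(H_n-H)(z)-(H_n-H)(y)|.
\]
Clearly $\|\bar H_n-\bar H\|_J\le Z_J$, and $Z_J\le2Z_{J'}$ if $J\subset J'$. Put $n'=n/\log n$. The following standard bounds are proved in Appendix~\ref{appA}.

\begin{lemma}\label{dev}
There are absolute constants $C,C_0$ such that, for all $H$, $J$ and $x>0$,
\[
\Pr\big\{Z_J>C\big(\sqrt{xH(J)/n}+x/n\big)\big\}\le4e^{-x}.
\]
Moreover, on an event $E_n$ of probability at least $1-1/n$, every interval $J$ satisfies
\[
Z_J\le\nu_n(J):=C_0\big\{\sqrt{H_n(J)/n'}+1/n'\big\}\le C\big\{\sqrt{H(J)/n'}+1/n'\big\}.
\]
\end{lemma}

\subsection{Robustness: The Minimax Rate}

\begin{theorem}\label{minimax}
Fix $A\ge2$, $\beta>0$ and $\sigma\ge0$, and define $R_n$ by (\ref{rate}). The following hold for all $n\ge2$ and $0\le\epsilon\le1-1/A$.
\begin{enumerate}
\item[(a)] There is an estimator $\hat\gamma$, depending only on $A,\beta,\sigma,\epsilon$ and the data, such that
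\[
E(\hat\gamma-\gamma)^2\le CR_n(\gamma)^2\quad\text{throughout }\cM_\epsilon.
\]
Here $C$ depends only on $A,\beta,\sigma$.
\item[(b)] Let $|\gamma_0|\le A$ and $\sigma\gamma_0\ne-1$. Then $\cM_\epsilon$ has two members whose indices $\gamma_0,\gamma_1$ satisfy
\[
cR_n(\gamma_0)\le|\gamma_1-\gamma_0|\le R_n(\gamma_0),\qquad R_n(\gamma_1)\le CR_n(\gamma_0),
\]
such that any estimator has, under one of them, error at least $|\gamma_1-\gamma_0|/2$ with probability at least $1/4$. Here $c,C$ depend only on $A,\beta,\sigma,\gamma_0$. If $\sigma\gamma_0>-1$ and $\epsilon>0$ is fixed, then for large $n$ the two members give the same $H$.
\end{enumerate}
\end{theorem}

For $\gamma\ge0$, and also for $\sigma=0$, the rate is of order $n^{-\beta/(2\beta+1)}+\epsilon^{\beta/(\beta+1)}$. For $\gamma<-1/\sigma$ we use the notation
\begin{equation}\label{exps}
a=-1/\gamma,\qquad r=\min(a\beta,\ \sigma-a),\qquad \omega=\max(a,\ 2a-1).
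\end{equation}
Balancing the terms in (\ref{rate}) for fixed $\epsilon>0$ and $n\to\infty$ gives
\[
R_n(\gamma)\asymp
\begin{cases}
n^{-r/(2r+\omega)},&\gamma<-1/\sigma,\\
\epsilon^{\beta/(1+\beta-\sigma\gamma_-)},&\gamma>-1/\sigma .
\end{cases}
\]
The first expression equals the clean rate exactly when $a\le1$ and $\sigma\ge a(1+\beta)$.

Part (b) is proved in Appendix~\ref{appB}. For part (a), the difficulty is to place the window. The tail of $G$, or a singularity in the body of $F$, may look more like a generalized Pareto tail than the tail of $F$ does. Among all tails compatible with the data we therefore select one with the smallest index, in the spirit of Donoho (1988).

\medskip
\begin{pf}[Proof of (a)]
Denote the three terms in (\ref{rate}) by $b_1(v)$, $b_2(v)$, $s_n(v)$, and their sum by $\delta_n(v,\gamma)$. This sum is non-decreasing in $\gamma$, and $v\delta_n(v,\gamma)$ is non-decreasing in $v$. Restricting the infimum to $v\le1/(2A)$ therefore costs at most a factor $2A$. Also
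\begin{equation}\label{elem}
\delta_n(v,\gamma)\le v^{-(\sigma+1)|\gamma-\gamma'|}\delta_n(v,\gamma'),\qquad
\sqrt v\,s_n(v)\le\sqrt{2u}\,s_n(u)\quad(u\le v\le1).
\end{equation}
The second bound holds because $nvs_n(v)^2=1+\epsilon v^{\gamma_--1}$ is either non-increasing or confined to $[1,2]$.

Halving $n$ changes $R_n$ by a bounded factor, so we may assume that there are two independent samples of size $n$, with empirical distribution functions $H_n$ and $H_n^*$. Our estimator is bounded and $R_n\ge n^{-1/2}$. Hence we may take $n$ large and work on the event $E_n$ for the first sample. All limits in this proof are uniform over the model and over $\epsilon$.

\emph{The estimator.} Let $\Theta$ be the set of parameters of the tails $pw_\vartheta$, where $1/A\le p\le1$ and $\vartheta$ is as in the definition of $\cF$. By (\ref{stab}), it is a compact subset of $[-A,A]\times\mathbb R\times(0,\infty)$. The true tail $w=(1-\epsilon')w_\vartheta$ has index $\gamma$ and a parameter $\vartheta_0\in\Theta$. It satisfies
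\begin{equation}\label{rem}
|(1-\epsilon')\bar F-w|\le(Aw)^{1+\beta}\qquad\text{wherever }w\le1/A .
\end{equation}
Call $\vartheta'\in\Theta$ \emph{admissible} if
\[
\|\bar H_n-w_{\vartheta'}\|_J\le\{Aw_{\vartheta'}(y)\}^{1+\beta}+\epsilon\min(1,A\ell^\sigma)+\nu_n(J)
\]
for every $J=[y,y+\ell]$ with $w_{\vartheta'}(y)<1/A$. The admissible set is closed, and on $E_n$ it contains $\vartheta_0$. If it is empty, put $\hat\gamma=0$. Otherwise let $\tilde\vartheta$ be its lexicographically smallest element, so that $\tilde\gamma\le\gamma$ on $E_n$.

Let $\tilde v$ minimize $\delta_n(\cdot,\tilde\gamma)$ over $(0,1/(2A)]$. Compute the fit (\ref{ls}) from $H_n^*$ on the window $\tilde J=[\tilde x_{\tilde v},\tilde x_{\tilde v}+K\tilde\tau_{\tilde v}]$. Let $\hat\gamma$ be the point of $[\tilde\gamma-1/\log n,\tilde\gamma+1/\log n]$ nearest to the fitted index.

We shall use the following consequence of (\ref{G}) and (\ref{rem}). Let $v\le1/(2A)$ and $b_2(v)\le1$. If $J=[y,y+\ell]$ has $w(y)\le2v$ and $\ell\le Cv^{-\gamma}$, then
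\begin{equation}\label{window}
\epsilon\min(1,A\ell^\sigma)+\|\bar H-w\|_J\le Cv\{b_1(v)+b_2(v)\},\qquad H(J)\le C(v+\epsilon v^{\gamma_-}).
\end{equation}

\emph{Step 1: accuracy of $\tilde\vartheta$.} Take $v\le1/(2A)$ with $\delta:=\delta_{n'}(v,\gamma)\le1$. Label $\vartheta_0$ and $\tilde\vartheta$ as $\vartheta^{(1)}$ and $\vartheta^{(2)}$, in the order that makes $x_v^{(1)}\ge x_v^{(2)}$. Let $J=[x_v^{(1)},x_v^{(1)}+K\tau_v^{(1)}]$. Both tails are at most $v$ on $J$. Since $\gamma^{(1)}\le\gamma$, the length of $J$ is at most $Cv^{-\gamma}$. By (\ref{window}) and Lemma~\ref{dev}, $\nu_n(J)\le Cv\delta$. Adding the two admissibility inequalities on $J$ and rescaling gives
\[
\|W_{\gamma^{(1)}}-V\|_{[0,K]}\le C\delta,\qquad
V(t):=v^{-1}w_{\vartheta^{(2)}}(x_v^{(1)}+\tau_v^{(1)}t)=pW_{\gamma^{(2)}}(t/\lambda).
\]
Here $0\le p\le1$. If $p>0$, then $x_v^{(1)}=x^{(2)}_{pv}$ and $\lambda=\tau^{(2)}_{pv}/\tau_v^{(1)}$. If $p=0$, we put $\lambda=2$. In either case $L_{\lambda,\gamma^{(2)}}V=0$.

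Apply Lemma~\ref{fit} with $f=U=W_{\gamma^{(1)}}$, whose fit is $(1,\gamma^{(1)})$. We obtain
\[
|1-\lambda|+|\tilde\gamma-\gamma|\le C(1+\lambda)\delta .
\]
For small $\delta$ this forces $\lambda<2$, and then $|1-\lambda|+|\tilde\gamma-\gamma|\le C\delta$. When $\delta$ is not small, $|\tilde\gamma-\gamma|\le C\delta$ holds trivially. Hence there is a constant $C_1$ with
\begin{equation}\label{pilot}
|\tilde\gamma-\gamma|\le C_1R_{n'}(\gamma).
\end{equation}
As $\delta\to0$, the difference $W_{\gamma^{(2)}}(\cdot/\lambda)-W_{\gamma^{(1)}}$ tends to zero uniformly on $[0,K]$. So $(1-p)\|W_{\gamma^{(1)}}\|_{[0,K]}\to0$, and $p\to1$ by the last assertion of Lemma~\ref{fit}. Consequently $\tau_v^{(1)}/\tau_v^{(2)}\to1$ and $(x_v^{(1)}-x_v^{(2)})/\tau_v^{(1)}\to0$. Whichever label $\tilde\vartheta$ carries, (\ref{stab}) now gives
\begin{equation}\label{align}
v^{-1}w(\tilde x_v+\tilde\tau_vt)=p'W_\gamma(t/\lambda'),\qquad p',\lambda'\to1\quad\text{as }\delta\to0 .
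\end{equation}

\emph{Step 2: the case $C_1R_{n'}(\gamma)>1/\log n$.} Here $|\hat\gamma-\gamma|\le2C_1R_{n'}(\gamma)$, so it suffices to prove
\begin{equation}\label{slow}
R_{n'}(\gamma)\le3R_n(\gamma)+o(1/\log n).
\end{equation}
Let $v$ attain $R_n(\gamma)$. If $v\ge n^{-1/4}$, then $s_{n'}(v)=o(1/\log n)$ and (\ref{slow}) follows. Otherwise put $v'=v\log n$ and $\kappa=\sigma\gamma_--1$. Then $b_1(v')=o(1/\log n)$, and $s_{n'}(v')\le\sqrt2s_n(v)$ by (\ref{elem}). If $\kappa\le1/\log\log n$, then $b_2(v')\le e\,b_2(v)$. If not, then
\[
b_2(v')\le(n^{-1/4}\log n)^{1/\log\log n}=o(1/\log n).
\]
This proves (\ref{slow}).

\emph{Step 3: the case $C_1R_{n'}(\gamma)\le1/\log n$.} By (\ref{pilot}), $|\tilde\gamma-\gamma|\le1/\log n$. We have
\[
\delta_n(\tilde v,\tilde\gamma)\le2AR_n(\tilde\gamma)\le2AR_n(\gamma)\le1,
\]
which implies $\tilde v\ge1/n$. By (\ref{elem}), $\delta_n(\tilde v,\gamma)\le CR_n(\gamma)$. Thus $\delta_{n'}(\tilde v,\gamma)\le C/\sqrt{\log n}$, and (\ref{align}) applies at $\tilde v$.

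Let $V$ be the function in (\ref{align}), and let $f(t)=\bar H_n^*(\tilde x_{\tilde v}+\tilde\tau_{\tilde v}t)/\tilde v$. Since $V-W_\gamma\to0$ uniformly, Lemma~\ref{fit} gives
\[
|\hat\gamma-\gamma|\le C\|f-V\|_{[0,K]}
\]
whenever this seminorm is at most $c_0/2$. The same inequality holds otherwise, because $\hat\gamma$ is bounded. Conditionally on the first sample, (\ref{window}) for $\tilde J$ and Lemma~\ref{dev} give
\[
E\|f-V\|_{[0,K]}^2\le C\delta_n(\tilde v,\gamma)^2\le CR_n(\gamma)^2,
\]
as required.
\end{pf}

\subsection{Asymptotic Properties under a Fixed Proportion of Outliers}\label{asym}

In the range $\gamma<-1/\sigma$ the window can be placed much more simply, with no knowledge of $A$, $\beta$ or $\epsilon$. We assume only the following.
\begin{enumerate}
\item[(W)] $F$ is in the domain of attraction with index $\gamma=-1/a$, where $0<a<\sigma$. The seminorm $[G]_\sigma$ is finite on some open half-line $(x_0,\infty)$ containing $x_+$. The actual proportion $\epsilon\in[0,1)$ is fixed.
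\end{enumerate}
Locate the rightmost interval on which $H_n$ is significantly rough:
\[
\tilde x=\sup\big\{y:\ \|\bar H_n\|_J>\ell^\sigma\log n+\nu_n(J)\text{ for some }J=[y,y+\ell],\ \ell>0\big\},
\]
with $\tilde x=0$ if there is no such interval. Let $(\hat\lambda(z,h),\hat\gamma(z,h))$ be the fit (\ref{ls}) on $[z-h,z+h]$. The fitted endpoint is $\hat x(z,h)=-\hat\lambda(z,h)/\hat\gamma(z,h)$, or $z$ if the denominator vanishes. Our estimators are
\[
\hat\gamma_h=\hat\gamma(\tilde x,h),\qquad \hat x_h=\hat x(\tilde x,h).
\]

Put $S(y)=(1-\epsilon)\bar F(x_+-y)$ and $m(h)=S(h)+\epsilon h$. The effective sample size and the bias are measured by
\[
k(h)=\frac{nS(h)^2}{m(h)},\qquad
B(h)=\sup_{0\le y\le2}\Big|\frac{S(hy)}{S(h)}-y^a\Big|+\frac{h^\sigma}{S(h)} .
\]
As $S$ is monotone and regularly varying with exponent $a<\sigma$, we have $B(h)\to0$ as $h\to0$.

To describe the limit law, let $\pi=\lim S(h)/m(h)$, which exists automatically unless $a=1$. Define
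\[
\Lambda(dt)=\big\{\pi a|t|^{a-1}1_{\{t<0\}}+(1-\pi)G'(x_+)\big\}\,dt .
\]
For $a<1$ we have $\pi=1$ and the second term is omitted. With $I=[-1,1]$ and $U(t)=(-t)_+^a$, define the bounded linear map $\Phi=(\Phi_1,\Phi_2)$ on $L^2(I)$ by
\[
\Phi(Y)=-\Gamma(U)^{-1}\big(\langle D_iU,L_{0,\gamma}Y\rangle\big)_{i=1,2},
\]
and write $\Phi_2(Y)=\int_I\psi Y$.

\begin{theorem}\label{clt}
Assume (W). Let $h=h_n\to0$ and $k=k(h)$, with $k/\log n\to\infty$.
\begin{enumerate}
\item[(a)] We have $|\hat\gamma_h-\gamma|+|\hat x_h-x_+|/h=O_P(B(h)+k^{-1/2})$. In particular $\hat\gamma_h$ is consistent.
\item[(b)] Suppose also that $\pi$ exists, that $\sqrt k\,h^\sigma/S(h)\to0$, and that
\[
\sqrt k\,\{S(hy)/S(h)-y_+^a\}\to\xi(y)
\]
uniformly on $[-2,2]$, with $\xi$ continuous. Let $Y(t)=\xi(-t)+\mathbb B(\Lambda[-1,t])$, where $\mathbb B$ is a standard Brownian motion. Then
\[
\sqrt k\,\Big(\frac{\hat x_h-x_+}{h},\ \hat\gamma_h-\gamma\Big)\ \xrightarrow{d}\ \big(a\Phi_1(Y),\ \Phi_2(Y)\big).
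\]
The limit is bivariate normal. Its second coordinate has mean $\int_I\psi(t)\xi(-t)\,dt$ and variance $\int_I(\int_t^1\psi)^2\Lambda(dt)$. This variance is positive if $\pi>0$ or $G'(x_+)>0$.
\end{enumerate}
\end{theorem}

The choice $h_0=\exp(-\sqrt{\log n})$ meets the conditions of (a) for every $F$, $G$ and $\epsilon$ in (W). Suppose that $S$ satisfies the usual second order condition with rate function $\alpha(h)$. The uniform convergence in (b) then holds whenever $\sqrt k\,\alpha(h)$ converges, by Theorem B.2.18 of de Haan and Ferreira (2006). For $\gamma<-1$, the quantity $k$ is asymptotically the expected number of clean observations in the window, and the limit law is the same as without outliers.

\medskip
\begin{pf}
Put $Z(h)=Z_J/S(h)$ with $J=[x_+-2h,x_++2h]$. Since $H(J)\le Cm(h)$ for small $h$, Lemma~\ref{dev} gives
\begin{equation}\label{Z}
\Pr\big\{Z(h)>C\big(\sqrt{x/k(h)}+x/k(h)\big)\big\}\le4e^{-x}.
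\end{equation}

\emph{The scan.} On intervals with $y\ge x_+$ we have $\bar H=\epsilon\bar G$. On $E_n$ and for large $n$, none of these intervals is declared rough.

Next let $h'=\min(h,n^{-c})$, with $c$ so small that $k(h')/\log n\to\infty$. Regular variation gives $(h')^\sigma\log n=o(S(h'))$. On $J'=[x_+-h',x_++h']$ we have $\|\bar H\|_{J'}/S(h')\to\|U\|_I>0$, while $\nu_n(J')=o(S(h'))$ on $E_n$. So $J'$ is declared rough, and $x_+-h\le\tilde x\le x_+$. The argument also applies to $\zeta h$ for each fixed $\zeta>0$. Therefore
\begin{equation}\label{scan}
\tilde x-x_+=o(h)\quad\text{on }E_n .
\end{equation}

\emph{Part (a).} For a centre $z$ put
\[
u=(x_+-z)/h,\qquad f(t)=\bar H_n(z+ht)/S(h),\qquad V(t)=(u-t)_+^a .
\]
Then $L_{-\gamma u,\gamma}V=0$ and $\hat\gamma(z,h)=\gamma(f)$. Moreover,
\begin{equation}\label{xhat}
\frac{\hat x(z,h)-x_+}{h}=-\frac{\{\lambda(f)+\gamma u\}+u\{\gamma(f)-\gamma\}}{\gamma(f)} .
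\end{equation}
Choose $c_1\in(0,1]$ so that $\|V-U\|_I\le c_0/2$ for $|u|\le c_1$. For such $u$, Taylor's theorem for $G$ gives $\|f-V\|_I\le C\{B(h)+Z(h)\}$. By Lemma~\ref{fit} there is $c_2>0$ such that
\begin{equation}\label{key}
|\hat\gamma(z,h)-\gamma|+\frac{|\hat x(z,h)-x_+|}{h}\le C\{B(h)+Z(h)\}
\end{equation}
whenever $|z-x_+|\le c_1h$ and $B(h)+Z(h)\le c_2$. Now (a) follows from (\ref{Z}), (\ref{scan}) and (\ref{key}).

\emph{Part (b).} Write $m=m(h)$. Regular variation of $S$, and continuity of $G'$ when $a\ge1$, give
\[
\{H(x_++ht)-H(x_+-2h)\}/m\to\Lambda[-2,t]
\]
uniformly for $|t|\le2$. Let $\mathbb U_n$ be the empirical distribution function of $n$ uniform variables. When $m\to0$ and $nm\to\infty$, the tail empirical process $\sqrt{n/m}\{\mathbb U_n(ms)-ms\}$ converges weakly to $\mathbb B(s)$, in the uniform norm on compact intervals. The increments of $\mathbb U_n$ are stationary, so the quantile transformation yields
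\[
\sqrt{n/m}\,\big\{(H_n-H)(x_++ht)-(H_n-H)(x_+-2h)\big\}\ \xrightarrow{d}\ \mathbb B(\Lambda[-2,t])
\]
in the uniform norm on $[-2,2]$.

Take $z=\tilde x$. Then $u\to0$ in probability, and the limits above are continuous in $t$. Also $\sqrt k/S(h)=\sqrt{n/m}$. Hence, after a random element of $\cP_N$ is subtracted, $\sqrt k(f-V)$ converges weakly to $Y$. Since $\|f-U\|_I\to0$ in probability, (\ref{normal}) gives
\[
\sqrt k\,\big(\lambda(f)+\gamma u,\ \gamma(f)-\gamma\big)\xrightarrow{d}\Phi(Y),
\]
and (\ref{xhat}) gives the stated limit.

Finally, differentiating $L_{0,-1/a}\{(-t)_+^a\}=0$ in $a$ shows that $\Phi_2(U\log|t|)=a^{-2}$. Thus $\psi$ does not vanish almost everywhere on $(-1,0)$. Under the stated condition $\Lambda$ has a positive density there, so the variance is positive.
\end{pf}

\section{On the Choice of the Tuning Parameters $h$ and $\sigma$}\label{tuning}

Assume (W), and let $F\in\cF$ for some unknown $A$ and $\beta$. In the notation (\ref{exps}), for small $h$,
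\begin{equation}\label{poly}
S(h)\asymp h^a,\qquad B(h)\le Ch^r,\qquad k(h)\ge c\,nh^\omega .
\end{equation}
By Theorem~\ref{clt}, the half-width $h_*=n^{-1/(2r+\omega)}$ gives the rate $n^{-r/(2r+\omega)}$, which is minimax for fixed $\epsilon>0$. We can imitate this choice by the method of Lepski (1990), in the form used by Goldenshluger and Nemirovski (1997).

Put $\hat a=-1/\hat\gamma_{h_0}$, or $\hat a=1$ if $\hat\gamma_{h_0}\ge0$, and let $\hat\omega=\max(\hat a,2\hat a-1)$. Let $h_j=2^{-j}h_0$. For those $j\ge0$ with $nh_j^{\hat\omega}\ge\log^2n$, form the intervals
\[
\mathcal C_j=\big\{g:\ |g-\hat\gamma_{h_j}|\le(nh_j^{\hat\omega})^{-1/2}\log\log n\big\}.
\]
Take the smallest such index $i$ for which $\bigcap_{j\ge i}\mathcal C_j$ is non-empty, and let $\hat\gamma_{\rm ad}$ be the midpoint of this intersection. If there are no intervals, put $\hat\gamma_{\rm ad}=\hat\gamma_{h_0}$. The only input is $\sigma$.

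\begin{theorem}\label{adapt}
Under these assumptions, $\hat\gamma_{\rm ad}-\gamma=O_P\big(n^{-r/(2r+\omega)}\log\log n\big)$.
\end{theorem}

\begin{pf}
Theorem~\ref{clt}(a) and (\ref{poly}) give $\hat a-a=o_P(1/\log n)$. With probability tending to one, therefore, $h_j^{\hat\omega}\asymp h_j^\omega$ for all the indices used. These indices then lie in a deterministic set of size $O(\log n)$ on which $nh_j^\omega\ge c\log^2n$.

Apply (\ref{Z}) with $x=2\log\log n$ to each index in that set, and (\ref{scan}) to the smallest $h_j$. By (\ref{key}), with probability tending to one,
\[
|\hat\gamma_{h_j}-\gamma|\le C\big\{h_j^r+(nh_j^\omega)^{-1/2}\sqrt{\log\log n}\big\}
\]
for all these $j$. Let $j_*$ be the first index with $h_j\le h_*$. It is among those used, and $\gamma\in\mathcal C_j$ for all $j\ge j_*$. Hence $i\le j_*$, and both $\gamma$ and $\hat\gamma_{\rm ad}$ lie in $\mathcal C_{j_*}$. The length of this interval has the stated order.
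\end{pf}

If $G$ is infinitely smooth, every negative index is covered by some $\sigma$. One might hope to choose $\sigma$ from the data as well. This is impossible, by a category argument of the kind that goes back to Le Cam and Schwartz (1960).

\begin{theorem}\label{baire}
Fix $\epsilon\in(0,1)$. Let $F$ range over all distributions with negative tail index, and $G$ over those with a compactly supported $C^\infty$ density. Then $H$ determines $\gamma$, but no estimator is consistent for all such pairs $(F,G)$.
\end{theorem}

\begin{pf}
Identifiability follows from Theorem~\ref{clt}, with $\sigma$ large enough for any two given pairs.

Suppose that $\check\gamma_n$ is consistent. Let $f_0$ be the uniform density on $[0,1]$, which has index $-1$. Write $\Pr_g$ for sampling from $(1-\epsilon)f_0+\epsilon g$. Let $\mathcal K$ be the set of $C^\infty$ densities supported in $[0,4]$; it is completely metrizable in the $C^\infty$ topology. It is the union over $j$ of the closed sets defined by
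\begin{equation}\label{closed}
{\Pr}_g\big(|\check\gamma_n+1|\le1/4\big)\ge3/4\quad\text{for all }n\ge j .
\end{equation}
By Baire's theorem, one of these sets contains a $C^q$ neighbourhood in $\mathcal K$ of some $g_0$, for a finite $q\ge0$.

Let $\phi$ be the density proportional to $\{(x-2)(3-x)\}_+^{q+1}$. Its mollifications lie in $\mathcal K$, are bounded in $C^q$, and converge to $\phi$ in $L^1$. So for small $\eta>0$, (\ref{closed}) also holds for $g=(1-\eta)g_0+\eta\phi$. Take $\phi_0\in\mathcal K$ supported in $(0,1)$, and put
\[
f_1=f_0+\frac{\epsilon\eta}{1-\epsilon}(\phi-\phi_0),\qquad g_1=(1-\eta)g_0+\eta\phi_0 .
\]
For small $\eta$, $f_1$ is a density with tail index $-1/(q+2)\ge-1/2$, and $g_1\in\mathcal K$. The pairs $(f_1,g_1)$ and $(f_0,g)$ give the same mixture. So (\ref{closed}) contradicts consistency at $(f_1,g_1)$.
\end{pf}

The same exchange shows that (W) cannot be extended to $a=\sigma$. Take $f_0$ proportional to $(1-x)^{a-1}$ on $(0,1)$ with $a<\sigma$, and $\phi$ proportional to $\{(x-2)(3-x)\}^{\sigma-1}$ on $(2,3)$. Both outlier distributions then have $[G]_\sigma<\infty$, and one mixture has the two indices $-1/a$ and $-1/\sigma$.

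\section{Endpoint Estimation and Examples}\label{endpoint}

For a short tail, the worst case is the endpoint itself. With clean data its rate of estimation changes form at $\gamma=-1/2$ (Hall, 1982). A fixed proportion of outliers moves this transition to $\gamma=-2/3$, where $\omega=2$. Put
\[
e_n=\begin{cases}n^{-1/\omega},&\gamma<-2/3,\\ n^{-(r+1)/(2r+\omega)},&\gamma>-2/3.\end{cases}
\]
For $-1<\gamma<-2/3$ this is the rate for locating a cusp found by Prakasa Rao (1968) and Raimondo (1998). Here it is attained with the exponent unknown and with no smoothness assumption on $F$.

\begin{theorem}\label{end}
Fix $0<\epsilon\le1-1/A$ and $\gamma\in[-A,-1/\sigma)$ with $\gamma\ne-2/3$.
\begin{enumerate}
\item[(a)] There is an estimator $\hat x$, depending only on $\sigma$, $\beta$ and the data, such that $\hat x-x_+=O_P(e_n)$ under the assumptions of Theorem~\ref{adapt}. The bound is uniform over the members of $\cM_\epsilon$ with index $\gamma$.
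\item[(b)] For large $n$, any estimator of $x_+$ has error at least $ce_n$ with probability at least $1/4$ under some such member.
\end{enumerate}
\end{theorem}

\begin{pf}
Part (b) is proved in Appendix~\ref{appB}. For (a), use $\hat\omega$ to decide between the following two constructions. The decision is correct with probability tending to one.

If $\omega>2$, compute $h_*$ from $\hat a$ and call the result $\hat h$. Then $\hat h/h_*\to1$ in probability, so $Z(\hat h)\le CZ(2h_*)$ with probability tending to one. By (\ref{Z}), (\ref{scan}) and (\ref{key}), $\hat x_{\hat h}-x_+=O_P(h_*^{r+1})$.

If $\omega<2$, put $z_0=\tilde x$. Let $z_{j+1}$ be the point of $[z_j-h_j,z_j+h_j]$ nearest to $\hat x(z_j,h_j)$, and let $\hat x=\lim z_j$. By (\ref{key}) there is $c_3>0$ such that, for large $n$,
\[
|z_j-x_+|\le c_1h_j\ \text{ and }\ Z(h_j)\le c_3\quad\Longrightarrow\quad|z_{j+1}-x_+|\le c_1h_{j+1}.
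\]
The induction starts by (\ref{scan}). Given $M\ge1$, let $j_M$ be the last index with $nh_j^\omega\ge M$. By (\ref{Z}) and (\ref{poly}),
\[
\sum_{j\le j_M}\Pr\{Z(h_j)>c_3\}\le C\sum_{j\le j_M}(nh_j^\omega)^{-1}\le C/M .
\]
The steps from $z_{j_M}$ onwards have total length at most $2h_{j_M}$. Hence $|\hat x-x_+|\le3h_{j_M}\le6(M/n)^{1/\omega}$ with probability at least $1-C/M-o(1)$.

These arguments involve $(F,G)$ only through the constants in (\ref{G}) and (\ref{poly}), which gives the uniformity.
\end{pf}

We apply the results to the three experiments of Ghosh (2014) in which a short tail is contaminated by an unbounded one.

\medskip\noindent\textbf{Example 1: (Uniform data with Weibull or Student outliers)}\\
Here $a=1$, and both $\beta$ and $\sigma>1$ may be taken arbitrarily large. The index is recovered at the rate $n^{-(\sigma-1)/(2\sigma-1)}$, whose exponent approaches $1/2$ as $\sigma$ grows. The endpoint is recovered at the rate $1/n$. That is the rate of the sample maximum for clean data, although the contaminated sample maximum tends to infinity.

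\medskip\noindent\textbf{Example 2: (Reversed Burr data with Burr outliers)}\\
Here $\bar F(2-y)=y/(1+y)$, so $a=\beta=1$, and $G$ is smooth on $(1,\infty)$. With $\sigma=2$ the index is recovered at the rate $n^{-1/3}$. This is the minimax rate for clean data with $\beta=1$, and it holds for every outlier proportion below one.

\section{Conclusion}\label{concl}

Whether a fixed proportion of outliers can be tolerated depends on a comparison between the tail and the smoothness of the outliers. For $\gamma>-1/\sigma$, every method has a worst-case error that does not vanish, and Theorem~\ref{minimax} gives its order. For $\gamma<-1/\sigma$, the bias can be removed by a linear regression around the rightmost singularity of the sample.

Some questions remain. We have not determined the exact rates at the single values $\gamma=-1/\sigma$ for the index and $\gamma=-2/3$ for the endpoint, nor the exact price of adaptation. The class $\cF$ excludes tails such as the lognormal, whose second order term decays more slowly than any power. The results concern rates and limit laws, and the finite sample behaviour of the estimators has yet to be studied.

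\appendix

\section{Proof of Lemma~\ref{dev}}\label{appA}

Let $M=nH_n(J)$. By Bernstein's inequality, $|M-nH(J)|\le\sqrt{2nH(J)x}+x$ except with probability $2e^{-x}$. Given $M$, apply the Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) to the $M$ observations in $(y,y+\ell]$. It gives $nZ_J\le\sqrt{Mx/2}+|M-nH(J)|$ except with probability $2e^{-x}$. This proves the first assertion.

For the second, the quantile transformation reduces the problem to the uniform distribution on $[0,1]$. Every subinterval lies in one that has endpoints in $n^{-1}\mathbb Z$ and is longer by at most $2/n$. There are at most $n^2$ such intervals. Taking $x=\log(4n^3)$, we obtain $Z_J\le C\{\sqrt{H(J)/n'}+1/n'\}$ for all $J$, with probability at least $1-1/n$. Since $|H_n(J)-H(J)|\le Z_J$, on this event $H_n(J)+1/n'$ and $H(J)+1/n'$ are within an absolute factor of each other. \hfill$\square$

\section{The Lower Bounds}\label{appB}

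We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) in the following form. Suppose that
\begin{equation}\label{lecam}
\mathcal D:=\int\frac{(H_1'-H_0')^2}{H_1'+H_0'}\,dx\le\frac1{4n}.
\end{equation}
Since $\mathcal D$ bounds the squared Hellinger distance, the two $n$-sample laws are within $1/2$ in total variation. Under one of them, any estimator then errs by at least half the difference of the parameters with probability at least $1/4$.

Let $G_*$ be a centred normal distribution with variance so large that $[G_*]_\sigma\le A/2$. If $\sigma=0$, statements about seminorms are to be ignored. Let $\chi$ be a $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. Below, $\eta>0$ is a small constant, chosen last.

\subsection*{Proof of Theorem~\ref{minimax}(b)}

\emph{The level.} Evaluate $\gamma_-$, $b_2$ and $s_n$ at $\gamma_0$, and put $\kappa=\sigma\gamma_--1\ne0$. By continuity there is $v\in(0,1]$ such that
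\[
b_1(v)=\max\{b_2(v),s_n(v)\}\ \text{ if }\kappa<0,\qquad
\max\{b_1(v),b_2(v)\}=s_n(v)\ \text{ if }\kappa>0 .
\]
Call the common value $\varrho$. In each equation the left side increases with $v$, and by (\ref{elem}) the right side decreases up to a factor $\sqrt2$. So $R_n(\gamma_0)/3\le\varrho\le\sqrt2R_n(\gamma_0)$. At least one of the following cases holds:
\[
\text{(i) }\varrho=b_1=s_n;\qquad\text{(ii) }\kappa<0,\ \varrho=b_1=b_2;\qquad\text{(iii) }\kappa>0,\ \varrho=b_2=s_n .
\]
If $\kappa<0$ and $\epsilon>0$ is fixed, we may use case (ii) for all large $n$. Put $d=\eta\varrho$ and $T=\log(1/v)$. As $\varrho$ is bounded by a fixed positive power of $v$, we have $d(1+T^2)\le C\eta$.

\emph{Two generalized Pareto tails.} Let $w_0=W_{\gamma_0}$, and let $\bar F_0=w_0$ on $[0,\infty)$. We use the coordinate $t=\log(v/w_0(x))$. It maps $\{x:1+\gamma_0x>0\}$ increasingly onto $\mathbb R$ and sends $x=0$ to $t=-T$. Functions of $t$ are extended to all other $x$ by their limits. Define $w_1=v\phi(t)$, where
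\[
\phi(t)=e^{-(1+d)t}\ \text{ if }\gamma_0\ne0,\qquad \phi(t)=(1-dt)_+^{1/d}\ \text{ if }\gamma_0=0 .
\]
By (\ref{stab}), $w_1$ is a generalized Pareto tail. If $\gamma_0\ne0$, it has index $\gamma_1=\gamma_0/(1+d)$ and scale $\tau_1=v^{\gamma_1-\gamma_0}/(1+d)$, and its location $\mu_1$ is the point where $t=-T/(1+d)$. If $\gamma_0=0$, then $\gamma_1=-d$, $\tau_1=e^{dT}$ and $\mu_1=T-(e^{dT}-1)/d$.

In both cases $|\gamma_1-\gamma_0|\asymp d$, $\mu_1=O(\eta)$ and $\tau_1=1+O(\eta)$. Also $R_n(\gamma_1)\le\delta_n(v,\gamma_1)\le C\varrho$ by (\ref{elem}). So the inequalities in the statement hold.

The difference $\Delta=w_1-w_0$ satisfies
\begin{equation}\label{Delta}
|\partial_t^i\Delta|\le Cdv(1+t^2)e^{-t}\qquad(t\ge-T,\ 0\le i\le N+1).
\end{equation}
For $\gamma_0\ne0$ this follows from $|(1+d)^ie^{-dt}-1|\le Cd(1+|t|)$. For $\gamma_0=0$, consider
\[
(-1)^ie^t\phi^{(i)}(t)=e^t(1-dt)_+^{1/d-i}\prod_{l<i}(1-ld).
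\]
This equals $1+O(d(1+t^2))$ for $|t|\le d^{-1/2}$. It is bounded for $t>d^{-1/2}$, where $dt^2>1$. Since $T\le d^{-1/2}$, this proves (\ref{Delta}).

\emph{The clean distributions.} Put
\[
\Din=\chi(t)\Delta,\qquad \Dout=\{\chi(t+T)-\chi(t)\}\Delta .
\]
Let $\bar F_1=\bar F_0+\Din$ in cases (i) and (ii), and $\bar F_1=\bar F_0+\Din+\Dout$ in case (iii). For $t\ge1$ we have $\bar F_1=w_1$. For $-T\le t\le1$, (\ref{Delta}) shows that $\bar F_1$, $-\partial_t\bar F_1$ and $w_1$ all equal $w_0\{1+O(\eta)\}$. So $F_1$ is a distribution function.

In cases (i) and (ii), $d=\eta v^\beta$, so for $-T\le t\le1$,
\[
|\bar F_1-w_1|\le|\Delta|\le C\eta(1+t^2)e^{\beta t}w_0^{1+\beta}\le C\eta\,w_1^{1+\beta}.
\]
In case (iii), $\bar F_1=w_1$ unless $t<1-T$. There $w_0>1/e$, so $|\bar F_1-w_1|\le C\eta\,w_1^{1+\beta}$ again. If $\mu_1<0$, both functions are $1+O(\eta)$ on $[\mu_1,0]$. Hence $F_1\in\cF$.

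\emph{The outlier distributions.} In case (i) take $G_0=G_1=G_*$. In the other two cases we move a part $P$ of the perturbation into $G$, namely $P=\Din$ in (ii) and $P=\Dout$ in (iii). Write
\[
P=\sum_jP_j,\qquad P_j=\{\chi(t-j+1)-\chi(t-j)\}P .
\]
The sum is over the integers $j\ge0$ in (ii), and over $-T-1<j\le1$ in (iii). Each $P_j$ is supported in $|t-j|\le1$. Put
\[
m_j=dv(1+j^2)e^{-j},\qquad \ell_j=(ve^{-j})^{-\gamma_0},\qquad Q_j=C_2m_j\,\chi\big((t-j+2)/4\big).
\]
By (\ref{Delta}), we can choose $C_2$ so that $\partial_tQ_j\ge|\partial_tP_j|$.

For $|t-j|\le2$ and $1\le i\le N+1$, the $i$th derivative of $t$ with respect to $x$ is $O(\ell_j^{-i})$. So the $i$th $x$-derivatives of $P_j$ and $Q_j$ are $O(m_j\ell_j^{-i})$ for $0\le i\le N+1$. Interpolation gives $[P_j]_\sigma+[Q_j]_\sigma\le Cm_j\ell_j^{-\sigma}$. Since $ve^{-j}\le e$,
\[
\sum_jm_j(1+\ell_j^{-\sigma})\le C\sum_jm_j(ve^{-j})^{-\sigma\gamma_-}
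=Cdv^{-\kappa}\sum_j(1+j^2)e^{\kappa j}\le Cdv^{-\kappa}=C\eta\epsilon .
\]
The last series is bounded because $\kappa<0$ and $j\ge0$ in (ii), while $\kappa>0$ and $j\le1$ in (iii). This is where the threshold enters. Define
\[
G_0=p_*G_*+\frac1\epsilon\sum_jQ_j,\qquad G_1=G_0+\frac{1-\epsilon}{\epsilon}P,
\]
where $p_*=1-O(\eta)$ makes the total mass one. Both are distribution functions with seminorm at most $A/2+C\eta$, so both lie in $\cG_\sigma$.

\emph{The mixtures.} Let $H_i=(1-\epsilon)F_i+\epsilon G_i$. In case (ii), $H_1=H_0$ and we are done. In cases (i) and (iii), $H_1=H_0-(1-\epsilon)\Din$. Using $H_0'\ge F_0'/A$ and (\ref{Delta}),
\[
\mathcal D\le C\int_0^\infty\frac{(\partial_t\Din)^2}{ve^{-t}}\,dt\le Cd^2v .
\]
If $-1<\gamma_0<0$ and $\epsilon>0$, then also $H_0'\ge c\epsilon$ on the bounded support of $F_0$. Since $\partial t/\partial x=(ve^{-t})^{\gamma_0}$, we get
\[
\mathcal D\le\frac C\epsilon\int_0^\infty(\partial_t\Din)^2(ve^{-t})^{\gamma_0}\,dt\le\frac{Cd^2v^2}{\epsilon v^{\gamma_-}} .
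\]
In the remaining cases $\epsilon v^{\gamma_-}\le v$. This is clear if $\gamma_0\le-1$ or $\epsilon=0$, and it follows from $b_2(v)\le\varrho\le1$ if $\gamma_0\ge0$. Thus in all cases
\[
\mathcal D\le\frac{Cd^2v^2}{v+\epsilon v^{\gamma_-}}=\frac{Cd^2}{ns_n(v)^2}=\frac{C\eta^2}{n},
\]
and (\ref{lecam}) holds for small $\eta$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{end}(b)}

Constants may now depend on $\epsilon$. Put $y=1-x/a$, so that $w_0=W_\gamma(x)=y_+^a$. For small $\zeta>0$ let
\[
w_1(x)=W_\gamma\big(x/(1-\zeta)\big)=\{(y-\zeta)_+/(1-\zeta)\}^a .
\]
The two endpoints differ by $a\zeta$. By the mean value theorem, $\Delta=w_1-w_0$ satisfies $|\partial_y^i\Delta|\le C\zeta y^{a-1-i}$ for $2\zeta\le y\le1$ and $i\le N+1$.

In both constructions below, $\bar F_1=w_1$ for $y\le2\zeta$, and $H_0'\ge c\max(y^{a-1},1)$ for $0<y<1$. The region $y\le2\zeta$ then contributes at most $C\zeta^a$ to $\mathcal D$, and at most $C\zeta^{2a-1}$ if $a\ge1$. So it contributes at most $C\zeta^\omega$. For $y>2\zeta$ the integrand is at most $C\zeta^2y^{\omega-3}$.

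If $\omega<2$, take $\bar F_i=w_i$ on $[0,\infty)$, $G_0=G_1=G_*$ and $\zeta=\eta n^{-1/\omega}$. Then $\mathcal D\le C\zeta^\omega=C\eta^\omega/n$.

If $\omega>2$, take $\zeta=\eta h_*^{r+1}$, $v=h_*^a$ and $d=\eta h_*^r$. In the coordinate $t=a\log(h_*/y)$, the bound (\ref{Delta}) holds for $-T\le t\le1$. If $r=a\beta$, then $d=\eta b_1(v)$, and we use the construction of case (i) above. Otherwise $d=\eta b_2(v)/\epsilon$, and we use that of case (iii). In those cases the proofs that $F_1\in\cF$ and $G_0,G_1\in\cG_\sigma$ used (\ref{Delta}) only on $[-T,1]$, so they apply here. Now $H_1-H_0=-(1-\epsilon)\Din$ vanishes for $y\ge h_*$. Therefore
\[
\mathcal D\le C(\zeta^\omega+\zeta^2h_*^{\omega-2})\le C\eta^2h_*^{2r+\omega}=C\eta^2/n .
\]
In both cases $\zeta=\eta e_n$, and (\ref{lecam}) holds for small $\eta$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{bb} Bhattacharya, S. and Beirlant, J. (2019). Outlier detection and a tail-adjusted boxplot based on extreme value theory. arXiv:1912.02595.

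\bibitem{bks} Bhattacharya, S., Kallitsis, M. and Stoev, S. (2018). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. arXiv:1808.07704.

\bibitem{dgg} Dierckx, G., Goegebeur, Y. and Guillou, A. (2013). An asymptotically unbiased minimum density power divergence estimator for the Pareto-tail index. {\it J. Multivariate Anal.}, {\bf 121}, 70--86.

\bibitem{don} Donoho, D. L. (1988). One-sided inference about functionals of a density. {\it Ann. Statist.}, {\bf 16}, 1390--1420.

\bibitem{dre} Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. {\it Ann. Statist.}, {\bf 26}, 434--448.

\bibitem{gho} Ghosh, A. (2014). Divergence based robust estimation of the tail index through an exponential regression model. arXiv:1405.0808.

\bibitem{gn} Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. {\it Math. Methods Statist.}, {\bf 6}, 135--170.

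\bibitem{hf} de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer.

\bibitem{hal} Hall, P. (1982). On estimating the endpoint of a distribution. {\it Ann. Statist.}, {\bf 10}, 556--568.

\bibitem{hw} Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. {\it Ann. Statist.}, {\bf 12}, 1079--1084.

\bibitem{hil} Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. {\it Ann. Statist.}, {\bf 3}, 1163--1174.

\bibitem{hp} Huet, N. and Prosdocimi, I. (2025). Robust and efficient estimation for the Generalized Extreme-Value distribution with application to flood frequency analysis in the UK. arXiv:2510.03338.

\bibitem{kg} Kandpal, G. and Gupta, N. (2025). Characterization based goodness-of-fit for generalized Pareto distribution: a blend of Stein's identity and dynamic survival extropy. arXiv:2506.01473.

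\bibitem{kl} Kim, M. and Lee, S. (2008). Estimation of a tail index based on minimum density power divergence. {\it J. Multivariate Anal.}, {\bf 99}, 2453--2471.

\bibitem{lcs} Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. {\it Ann. Math. Statist.}, {\bf 31}, 140--150.

\bibitem{lst} Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

\bibitem{lep} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.}, {\bf 35}, 454--466.

\bibitem{lg} Liu, H. and Gao, C. (2017). Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801.

\bibitem{mas} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\it Ann. Probab.}, {\bf 18}, 1269--1283.

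\bibitem{mb} Matthys, G. and Beirlant, J. (2003). Estimating the extreme value index and high quantiles with exponential regression models. {\it Statistica Sinica}, {\bf 13}, 853--880.

\bibitem{pic} Pickands, J. (1975). Statistical inference using extreme order statistics. {\it Ann. Statist.}, {\bf 3}, 119--131.

\bibitem{pr} Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. {\it Ann. Math. Statist.}, {\bf 39}, 76--87.

\bibitem{qi} Qi, J. (2026). Shape without scale: an identifiability dichotomy for a bounded tail observed through a non-additive measurement kernel. arXiv:2609.27384.

\bibitem{rai} Raimondo, M. (1998). Minimax estimation of sharp change points. {\it Ann. Statist.}, {\bf 26}, 1379--1397.

\bibitem{rh} Ruckdeschel, P. and Horbenko, N. (2010). Robust estimators in generalized Pareto models. arXiv:1005.1476.

\bibitem{tsy} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

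\bibitem{van} Vandewalle, B., Beirlant, J., Christmann, A. and Hubert, M. (2007). A robust estimator for the tail index of Pareto-type distributions. {\it Comput. Statist. Data Anal.}, {\bf 51}, 6252--6268.

\bibitem{wan} Wang, Y. (1995). Jump and sharp cusp detection by wavelets. {\it Biometrika}, {\bf 82}, 385--397.

\end{thebibliography}
\end{document}
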